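# PREDICTING THE PROJECTION METHOD FOR LINEAR OPTIMIZATION IS PSPACE-COMPLETE FOR THREE RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

We study the iteration that treats a linear program by a Kaczmarz sweep over its equations, a projection onto the positive cone and a small step against the cost vector. If it starts at a feasible point of a solvable problem and the step tends to zero, it follows the polygon of steepest descent and selects the end point of this polygon among the solutions. With $n$ variables and one equation, the polygon has at most $(n+1)^3$ segments and is computable in polynomial time. With two equations it can have $2^{\Omega(n)}$ segments. With three equations, predicting the selected solution up to a fixed absolute error is PSPACE-complete. For bounded variables the last two results need one equation less. The data of our examples have polynomially many digits, but exponentially different sizes.

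## §1. INTRODUCTION

Discretized moment problems and the duals of discretized approximation problems are linear programs with many variables and few equations. Kosmol [8] reduces linear programs to fixed point equations built from successive projections, and reports especially good performance on problems of this shape. His two-stage argument shows that the limit points are optimal. It leaves open which solution the Picard iteration reaches, and by what route. We ask whether a small number of equations makes these questions easy.

The problem is written as

$$\min\{\langle c,x\rangle \mid Ax=b,\ x\in K\}, \tag{1}$$

where $A$ has $m$ nonzero rows. In the *standard form* $K=\mathbb R^n_{\ge0}$. In the *bounded form*, which is that of a discretized Markov moment problem, $K$ is a product of intervals $[0,\bar x_j]$. Only the equations are counted as restrictions. We assume that (1) has a solution. The data and a feasible starting point $x_0$ are rational, of total binary length $L$.

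For fixed $m$ the standard form has polynomially many bases and can be solved with $O(n)$ arithmetic operations [10]. We show that the projection method shares this simplicity for $m=1$ (Theorem 2.5). For $m=2$ its path can have exponentially many segments (Theorem 3.4). For $m=3$ its limit can decide any problem in PSPACE (Theorem 4.4). These results concern the Picard iteration, not the smoothed Newton variant of [8].

The closest earlier result on the path is the exponential lower bound of Morin, Prabhu and Zhang [11] for steepest descent on general polyhedra. The idea of measuring an algorithm by the problems that its run can decide was developed for the simplex method in [1], [5], [6], and for online gradient descent in [4]. In those constructions the number of constraints, or of training examples, grows with the instance.

Here all variables must communicate through two or three scalar multipliers. We achieve this by separating scales of size and time. The building block is Skorokhod's reflection map [14], a one-sided version of the stop operator of hysteresis theory [9].

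## §2. THE PROJECTION METHOD

**Method 2.1** ([8]). Let $P_i$ be the projection onto the hyperplane of the $i$-th equation, and $P_K$ the projection onto $K$. For $\alpha>0$ put

$$T=P_K\circ P_m\circ\dots\circ P_1,\qquad T_\alpha x=Tx-\alpha c,$$

and form the iterates $T_\alpha^kx_0$. (In [8] the cost term has a plus sign. The minus sign corresponds to minimization.)

In this section $M$ and the constants in $O(\cdot)$ are bounded by $2^{\mathrm{poly}(L)}$. We use the standard size estimates for rational polyhedra [13].

Let $S$ be the feasible set and $N(x)$ its normal cone at $x$. Let $v(x)$ be the element of least norm in $-c-N(x)$. It is the projection of $-c$ onto the tangent cone, and it is orthogonal to $-c-v(x)$. Starting at $x_0$, we move with velocity $v(x_0)$ as long as we remain in $S$, then recompute $v$, and so on. We call the resulting polygon $x(t)$ the *path*. The next lemma is the polyhedral case of standard facts on monotone evolution equations [3].

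**Lemma 2.2.** (a) The path satisfies $-c-\dot x\in N(x)$. Different segments run through the relative interiors of different faces of $S$. At a time $t^*\le M$ the path reaches a solution $x^*$ of (1), where it stays.

(b) Let $\tilde x$ be a Lipschitz curve in $S$ with $\varrho-c-\dot{\tilde x}\in N(\tilde x)$ almost everywhere. Then $\|x(t)-\tilde x(t)\|-\int_0^t\|\varrho\|$ is nonincreasing. In particular, the distance from $x(t)$ to each solution is nonincreasing.

**Proof:** Let $v$ be the velocity of a segment. The normal vector $-c-v$ is orthogonal to $v$, so it remains normal along the closed segment. Hence $v$ is the projection of $-c$ onto the direction space of the face being traversed.

At the end of the segment $v$ still lies in $-c-N(x)$ but is no longer tangent. The next velocity is therefore strictly shorter, and no face recurs. The cost decreases at the rate $\|v\|^2$, which is at least $1/M$ unless $v=0$. This proves (a).

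Monotonicity of $N$ gives $\frac12\frac d{dt}\|x-\tilde x\|^2\le\|\varrho\|\,\|x-\tilde x\|$, which proves (b). ∎

The iterates stay close to the path, even with variable steps.

**Lemma 2.3.** Let $x_{k+1}=Tx_k-\alpha_kc$ with $\alpha_k\ge0$, and let $t_k=\sum_{j<k}\alpha_j$. Then

$$\|x_k-x(t_k)\|^2\le M\sum_{j<k}\alpha_j^2 .$$

**Proof:** Each projection lowers the squared distance to any $s\in S$ by at least its squared step length. The distance from a point to each of the $m+1$ sets is at most the sum of the step lengths of the sweep starting there. Hoffman's error bound [7] thus gives $\kappa\le M$ with

$$\|Tx_k-s\|^2\le\|x_k-s\|^2-\delta^2/\kappa^2,\qquad \delta=\operatorname{dist}(x_k,S).$$

Take $s=x(t_k)$ and $\nu=-c-\dot x$. Then $\|\nu\|,\|\dot x\|\le\|c\|$, and

$$x_{k+1}-x(t_{k+1})=Tx_k-s+\int_{t_k}^{t_{k+1}}\nu\,dt .$$

Since $\nu(t)\in N(x(t))$ and $\operatorname{dist}(Tx_k,S)\le\delta$, we have $\langle\nu(t),Tx_k-s\rangle\le\|c\|\delta+\alpha_k\|c\|^2$. Hence the squared error grows by at most

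$$-\delta^2/\kappa^2+2\alpha_k\|c\|\delta+3\alpha_k^2\|c\|^2\le(\kappa^2+3)\|c\|^2\alpha_k^2 .\qquad∎$$

**Theorem 2.4.** For $0<\alpha\le1/M$ the iterates $T_\alpha^kx_0$ converge to a fixed point $x^\alpha$, and $\|x^\alpha-x^*\|=O(\sqrt\alpha)$.

**Proof:** We first find a fixed point near $x^*$. Choose a point $s^\circ$ of polynomial length in the relative interior of the solution set. Let $K'$ be the tangent cone of $K$ at $s^\circ$. The origin solves $\min\{\langle c,x\rangle\mid Ax=0,\ x\in K'\}$. If $T'$ is the sweep of this problem and $Wx=T'x-c$, the proof of Lemma 2.3 gives $\|W^k0\|=O(\sqrt k)$.

By Pazy's theorem [12], for a nonexpansive $W$ the sequence $-W^k0/k$ converges to the element of least norm in the closure of the range of $I-W$. Here this range is a finite union of polyhedra, hence closed. So $W$ has a fixed point $p$. Since $W$ is piecewise affine with pieces of polynomial length, we may assume $\|p\|\le M$.

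Put $s=x^*+M'\alpha(s^\circ-x^*)$, where $M'=2^{\mathrm{poly}(L)}$ is sufficiently large and $M'\alpha\le1$. The bounds that are inactive at $s^\circ$ then play no role in the evaluation of $T(s+\alpha p)$. Thus $T(s+\alpha p)=s+\alpha T'p$, and $s+\alpha p$ is a fixed point of $T_\alpha$ at distance $O(\alpha)$ from $x^*$.

By Lemma 2.3 the iterate with index $\lceil t^*/\alpha\rceil$ is within $O(\sqrt\alpha)$ of this fixed point. By nonexpansivity so are all later iterates. Finally, $T_\alpha$ is averaged, and the iterates of an averaged map of $\mathbb R^n$ with a fixed point converge [2]. ∎

We therefore call $x^*$ the *selected solution*. From now on $\dot u\doteq\varphi$ means that $\dot u=\varphi$, except that $\dot u=0$ when $u$ is at a bound and $\varphi$ points outward.

**Theorem 2.5.** In the standard form with $m=1$, the path has at most $(n+1)^3$ segments, and $x^*$ can be computed exactly in polynomial time.

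**Proof:** Write the equation as $\sum a_jx_j=b$. There is a scalar multiplier $\lambda(t)$ with $\dot x_j\doteq a_j\lambda-c_j$. Order the indices with $a_j>0$ by increasing $c_j/|a_j|$, and likewise those with $a_j<0$.

If $i$ precedes $j$, the inequality $x_i/|a_i|\ge x_j/|a_j|$ persists once it holds, and it holds whenever $x_j=0$. If $a_j=0$, then $c_j\ge0$ by solvability, so $x_j$ never leaves zero. Hence the support of $x(t)$ is the union of an initial part of each order and the set of variables that have never vanished. Each of these three sets takes at most $n+1$ values. Lemma 2.2(a) gives the bound.

Each velocity is found from one monotone piecewise linear equation in $\lambda$. Each vertex of the path arises from the previous one by a linear map $x\mapsto x-(x_j/v_j)v$ of polynomial length. All vertices therefore have polynomial length. ∎

## §3. TWO RESTRICTIONS

It is convenient to give each variable $u$ a rational *mass* $\mathfrak m>0$ and to use the norm $(\sum\mathfrak mu^2)^{1/2}$. If $u$ has column $a$ and cost $c_u$, steepest descent reads $\mathfrak m\dot u\doteq\langle a,\pi\rangle-c_u$, where $\pi$ is the vector of multipliers.

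Masses can be removed without leaving the rationals. Write $\mathfrak m=\sum r_k^2$ with rational $r_k>0$. Replace $u$ by variables with values $r_ku$, columns $r_ka/\mathfrak m$ and costs $r_kc_u/\mathfrak m$. This isometric embedding preserves the equations of motion. Four squares suffice by Lagrange's theorem. A decomposition into polynomially many squares can be computed in polynomial time, because $p/q=pq/q^2$ and every power of two is a square or twice a square.

We shall also use the reflection formula [14]. For a variable without an upper bound, the solution of $\dot q\doteq-\dot R$, $q(0)=0$, is

$$q(t)=\max_{t'\le t}R(t')-R(t). \tag{2}$$

A uniform change of $R$ by $\delta$ changes $q$ by at most $2\delta$.

In the rest of the paper $h$ is an even integer larger than a suitable absolute constant. The constants in $O(\cdot)$ are at most $2^{\mathrm{poly}(h)}$. They do not depend on the small parameters $\varepsilon,\omega,\eta$ below, which are taken smaller than a suitable $2^{-\mathrm{poly}(h)}$.

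**Example 3.1** (the clock). Put

$$\tau=h^{-2},\qquad C_i=200(h+2)\tau^i,\qquad U_i=15C_i,\qquad (e_0,e_1,e_2)=(5,10,14).$$

The variables $u_j\ge0$ are called *timers*. Timer $j$ has a level $i=i(j)\in\{0,\dots,h+1\}$, a strength $f_j$ and a gain $g_j$, with $w_j=f_j/g_j>0$. On the levels $i\le h$ it also has a lifetime $\ell_j$, which determines its gain:

$$g_j=\ell_j+3\quad\text{if } f_j>0,\qquad g_j=-(\ell_j+1)\quad\text{if } f_j<0 .$$

There are three kinds of timers. The last two kinds are needed only in §4.

1. *Main timers.* Each level $i\le h$ has nine, with $(\ell,f)=(e_k-3\tau,-1),\ (e_k-\tau,2),\ (e_k,-1)$ for $k=0,1,2$. Level $h+1$ has two, $u_+$ and $u_-$, with $f=g=\pm2$.
2. *Data timers.* Let $d,d_0,\dots,d_{h-1}$ be rationals with $|d|+\sum|d_i|\le1/100$. Each level $i<h$ has a timer with $(\ell,f)=(8,\varepsilon^{h-i}d_i)$. Level $0$ has a further one with $(\ell,f)=(13,\varepsilon^hd)$. Timers of strength zero are omitted.
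3. *Output timers.* Each level $i\le h$ has at most an absolute constant number of timers with $\ell\in[1,13]$ and $f=\varepsilon^{h+1-i}$.

The mass and the cost of timer $j$ both equal $\varepsilon^{2i+1}w_j$. One further variable $p$ has mass $1$ and cost $0$. Initially $p=1$, $u_j=\ell_j$ on level $0$, and all other timers vanish. The constraints are

$$p+\sum_j\varepsilon^{i(j)+1}f_ju_j=\text{const}, \tag{3}$$

$$\sum_jw_ju_j/C_{i(j)}\le1 . \tag{4}$$

For the bounded form we replace (4) by the bounds $u_j\le U_{i(j)}$.

For the moment we keep (4) as an inequality and leave $p$ unconstrained. On each open segment of the steepest descent path we then have

$$\lambda:=\dot p=-\sum_j\varepsilon^{i(j)+1}f_j\dot u_j,\qquad \dot u_j\doteq\varepsilon^{-i}g_j\lambda-1-\mu_i\quad(i=i(j)). \tag{5}$$

Here $\mu_i=\mu\varepsilon^{-2i-1}/C_i$, and $\mu\ge0$ is the multiplier of (4). In particular $\mu_i\le\varepsilon^2\mu_{i+1}$. In the bounded form $\mu=0$.

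Note that $|g_j|\le17$, that $w_j\ge1/15$ for main timers, and that the $w_j$ of one level add up to at most $3$. In the standard form, (2) gives for $i\ge1$

$$u_j(t)=\max_{t'\le t}\Big\{\varepsilon^{-i}g_j\big(p(t)-p(t')\big)-\int_{t'}^t(1+\mu_i)\Big\}.$$

Among the gains of either sign on one level, the largest in modulus belongs to a main timer. So every timer of level $i\ge1$ is bounded by a main timer of that level, and hence by $U_i$.

We call level $i$ *low* if all its timers are at most $40\tau^i$. The low levels together contribute at most $0.6$ to the left side of (4). Let $G_i$ be the sum of the strengths of those main timers of level $i$ for which $u_j>0$. We call the level *quiet* if $G_i=0$. Finally, let $\Sigma$ be the sum of those numbers $d,d_0,\dots,d_{h-1}$ whose data timers are nonzero.

The next lemma says that the first level which is not quiet controls the multiplier $\lambda$.

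**Lemma 3.2.** Always $\lambda=O(\varepsilon)$. If the levels $0,\dots,i$ are low, then the following hold.

(a) $\mu_i=O(\varepsilon^2+\varepsilon^{1-i}|\lambda|)$.

(b) If the levels $0,\dots,i-1$ are quiet, then $\varepsilon^{-i-1}\lambda$ equals $G_i+O(\varepsilon)$ for $i<h$, and $G_h+\Sigma+O(\varepsilon)$ for $i=h$.

(c) Suppose the levels $0,\dots,i$ stay low and quiet during a time interval. Then all timers of the levels $>i$ vanish within time $\tau^i/4$. Once they all vanish, they remain zero in this interval.

**Proof:** We first show that for every level $l$, without any hypothesis,

$$\sum_{i(j)=l}w_j|\dot u_j|=O(1+\varepsilon^{-l}|\lambda|). \tag{6}$$

If $\mu_l\le17\varepsilon^{-l}|\lambda|$, this follows from (5). Otherwise no timer of level $\ge l$ increases. Also $\mu>0$, so the left side of (4) is constant on the segment. The decrease on the levels $\ge l$ is therefore balanced by an increase on the levels $<l$. There $\dot u_j\le17\varepsilon^{-l}|\lambda|$, and (6) follows.

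By (6), level $l$ contributes $O(\varepsilon^{l+1}+\varepsilon|\lambda|)$ to the sum for $\lambda$ in (5). Hence $\lambda=O(\varepsilon)$.

(a) If $\mu>0$, then (4) is an equality. Some level $l>i$ then has a nonzero timer, and thus a nonzero main timer. For this timer (5) and (6) give $\mu_l=O(1+\varepsilon^{-l}|\lambda|)$. Now use $\mu_i\le\varepsilon^{2(l-i)}\mu_l$.

(b) Let $F_l$ be the total strength of the nonzero timers of level $l\le i$. They are not at an upper bound, so this level contributes $\varepsilon^{l+1}F_l(1+\mu_l)+O(\varepsilon|\lambda|)$ to $\lambda$. By (a),

$$\varepsilon^{l+1}\mu_l\le\varepsilon^{i+1}\mu_i=O(\varepsilon^{i+3}+\varepsilon^2|\lambda|).$$

Using (6) for the remaining levels, we obtain

$$\lambda=\sum_{l\le i}\varepsilon^{l+1}F_l+O(\varepsilon^{i+2}+\varepsilon|\lambda|).$$

The data timers contribute $O(\varepsilon^{h+1})$ to this sum, and exactly $\varepsilon^{h+1}\Sigma$ if $i=h$. The output timers contribute $O(\varepsilon^{h+2})$. This proves (b).

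(c) By (b) and (5), the timers of level $i+1$ decrease at rate at least $1/2$ and cannot leave zero. After time $2U_{i+1}$ this level vanishes, so it is low and quiet, and we repeat the argument on the next level. The total time is at most $2\sum_{l>i}U_l\le\tau^i/4$. ∎

We now describe the whole path. For words $\beta$ over $\{0,1,2\}$ of length $i\le h+1$ define times by

$$t_\emptyset=0,\qquad t_{\beta k}=t_\beta+e_k\tau^i .$$

The *local time* of $\beta$ is $s=(t-t_\beta)/\tau^i$. Its *window* is $-4\le s\le15$, or $0\le s\le15$ for the empty word. For $i\le h$ the window contains three *subwindows* $[e_k-4\tau,e_k+15\tau]$. These are the windows of the words $\beta k$.

Let $\chi=1$ on $(-3,-1)$, $\chi=-1$ on $(-1,0)$, and $\chi=0$ elsewhere. For a timer of level $\le h$ define the profile $\phi_j\ge0$ by $\phi_j'\doteq g_j\chi-1$, $\phi_j(-4)=0$. The gains were chosen so that

$$\phi_j\le32,\qquad \phi_j(s)=(\ell_j-s)_+\quad\text{for }s\ge0 .$$

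On level $h+1$ we use instead $\phi_\pm'\doteq\pm2(\chi+\Sigma)-1$, $\phi_\pm(-4)=0$, with constant $\Sigma$. These profiles vanish for $s\ge2$ and satisfy

$$(\phi_++\phi_-)(-2)=1+2\Sigma,\qquad(\phi_++\phi_-)(0)=1-2\Sigma . \tag{7}$$

**Lemma 3.3.** Let $\beta$ have length $i$.

(a) In the window of $\beta$, the timers of level $i$ satisfy $u_j=\tau^i\phi_j(s)+O(\varepsilon)$. They vanish at $s=15$.

(b) If $i\le h$, all timers of the levels $>i$ vanish for $\frac12\le s\le15$ outside the open subwindows. For the empty word they also vanish for $0\le s\le\frac12$.

(c) If $i=h$, then $\Sigma$ is constant in the window. For $\beta=\beta_0\dots\beta_{h-1}\in\{0,1\}^h$ its value is

$$\Sigma(\beta)=d+\sum_{\beta_l=0}d_l .$$

**Proof:** We prove by induction on $i\le h$ that there is a time $t'=t_\beta+O(\varepsilon)$ with two properties. First, $u_j(t')=\tau^i\ell_j+O(\varepsilon)$ on level $i$. Second, the levels $<i$ are low and quiet from $t'$ to the end of the window. For the empty word take $t'=0$.

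Suppose this holds for $\beta$. After $t'$, Lemma 3.2 gives $\varepsilon^{-i}\lambda=O(\varepsilon)$. So the timers of level $i$ do not increase, the level stays low, and $\mu_i=O(\varepsilon^2)$. Each of these timers thus decreases at rate $1+O(\varepsilon)$, vanishes at local time $\ell_j+O(\varepsilon)$, and stays zero.

It follows that level $i$ is quiet except for three pulses, one in each subwindow. In the local time of $\beta k$ the function $G_i$ equals $\chi$, with its three jumps displaced by $O(\varepsilon)$. By Lemma 3.2(c), all levels $>i$ vanish when a pulse begins.

During the pulse, Lemma 3.2(b) gives on level $i+1$

$$\dot u_j\doteq g_jG_i-1-\mu_{i+1}+O(\varepsilon).$$

For $i=h$ we must replace $G_h$ by $G_h+\Sigma$. The data timers vanish near the local times $8$ and $13$ of their own levels, which lie outside the subwindows. This gives (c).

Since $\mu_{i+1}\ge0$, level $i+1$ stays low during the pulse. Lemma 3.2(a) then gives $\mu_{i+1}=O(\varepsilon)$. By (2), these timers follow their profiles up to $O(\varepsilon)$. For $i<h$ the end of the pulse is the required time $t'$ for $\beta k$. For $i=h$ the same equation holds throughout the subwindow, and $u_\pm$ vanish before its end. This proves (a). Each level multiplies the error constants by at most $2^{\mathrm{poly}(h)}$, so they remain of this form.

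Before the first subwindow, (b) follows from Lemma 3.2(c). At the end of each subwindow, level $i+1$ vanishes by (a). The levels $>i+1$ vanish there by Lemma 3.2(c), applied after the last pulse of level $i+1$. All these levels remain zero until the next pulse of level $i$. ∎

**Theorem 3.4.** For all large $n$ there are problems (1) with $n$ variables and length $L=\mathrm{poly}(n)$ whose path has $2^{\Omega(n)}$ segments. One can take $m=2$ in the standard form and $m=1$ in the bounded form.

**Proof:** Use the clock with main timers only. By Lemma 3.3, a main timer of level $h$ rises above $\tau^h$ and returns to zero in each of $3^h$ disjoint windows. At $t=15$ all timers vanish, so the point reached is optimal. Since $\lambda=O(\varepsilon)$, the bounds $0\le p\le2$ are never attained. This settles the bounded form.

For the standard form, turn (4) into an equation by a slack variable $r\ge0$ of mass $\eta^4$ and cost $0$. Extend the clock path by the value of the slack. Use $-\mu$ as the multiplier of the equation and $\mu$ as that of $r\ge0$. The extended curve then satisfies the hypothesis of Lemma 2.2(b) with $\|\varrho\|=\eta^2|\dot r|$.

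For a sufficiently small $\eta$ of polynomial length, the chosen timer on the true path therefore differs from its clock value by less than $\tau^h/4$. It still oscillates $3^h$ times, which requires at least $3^h$ segments.

In both cases, removing the masses by four squares leaves a number of variables linear in $h$. Other values of $n$ are reached by adding idle variables. ∎

By Lemma 2.3, the iterates of Method 2.1 show the same oscillations when $\alpha\le2^{-\mathrm{poly}(n)}$.

## §4. THREE RESTRICTIONS

The clock visits all leaves of a game tree. With one more equation we shall compute the value

$$V=\max_{\beta_0}\min_{\beta_1}\cdots\max_{\beta_{h-2}}\min_{\beta_{h-1}}|\Sigma(\beta)|,\qquad\beta_l\in\{0,1\}.$$

Deciding whether $V=0$ is the quantified subset sum problem, which is known to be PSPACE-hard. We recall the reduction from quantified 3-CNF formulas [15]. Let $N_r$ be the number of true literals in clause $r$. Give each clause two innermost existential bits $y_r,y_r'$, and form

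$$\sum_r10^r(N_r+y_r+y_r'-3).$$

The new bits can make this affine function zero exactly when every clause is satisfied. Add dummy bits so that the quantifiers alternate and $h$ is large. Then divide by an integer $B$ to obtain $|d|+\sum|d_l|\le1/100$. We get $V=0$ for a true formula and $V\ge1/B$ for a false one.

**Example 4.1** (the memory). Put $\sigma_i=(-1)^i$, $\gamma_0=0$, and $\gamma_i=100^i$ for $i\ge1$. For a Lipschitz function $Y$ on $[0,15]$ with $Y(0)=0$, and for $0\le i\le h$, let

$$R_i(t)=\gamma_it-\sigma_iY(t),\qquad Z_i(t)=\max_{t'\le t}R_i(t'),\qquad q_i=Z_i-R_i .$$

Thus $\dot q_i\doteq\sigma_i\dot Y-\gamma_i$. The *response* to a Lipschitz input $\theta$ with $\theta(0)=0$ is the solution $(Y,q)$ of

$$Y+\omega\sum_{i=0}^h\sigma_iq_i=\theta . \tag{8}$$

For $4\omega(h+1)\le1$, the map $Y\mapsto\theta-\omega\sum\sigma_iq_i$ is a contraction with constant $1/2$ in the maximum norm. It preserves the Lipschitz bound $2\operatorname{Lip}\theta+\gamma_h$. So the response exists, is unique and is Lipschitz. If $\theta$ changes uniformly by $\delta$, then $Y$ and the $q_i$ change by at most $4\delta$.

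From now on all words are binary and of length at most $h$. In the window of a word of length $i$ we place three *dips*

$$-\sigma_i\,(H_k\gamma_{i+1}-s_k\gamma_i)\,\tau^i\,(1-|s-s_k|)_+,\qquad(H_0,H_1,H_2)=(9,10,10).$$

Their centres are

$$(s_0,s_1,s_2)=\begin{cases}(2,\ 6+15\tau,\ 11+15\tau)&\text{for } i<h,\\ (2,\ 5-2\tau,\ 10)&\text{for } i=h.\end{cases}$$

For $i<h$, the second and third dips begin exactly at the ends of the first two subwindows. Let $\bar Y_i$ be the sum of the dips of all words of length $i$, and let $\bar Y=\sum_i\bar Y_i$. Different dips do not overlap. The slopes of a dip of level $i$, with respect to $t$, have modulus between $8\gamma_{i+1}$ and $10\gamma_{i+1}$.

Bars denote the quantities belonging to $\bar Y$, and arguments $s$ refer to local time. Then

$$\bar R_i(s_k)=\gamma_it_\beta+H_k\gamma_{i+1}\tau^i . \tag{9}$$

So $\bar R_i$ has two peaks of exactly equal height. After a small perturbation, $Z_i$ will record the higher one.

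The *disturbed intervals* of a word are its third subwindow and, if the word is not empty, the interval $-4\le s\le\frac12$. In these intervals we shall control only the size of the input. The next lemma shows that this is enough. Assertions about indices greater than $h$ are void.

**Lemma 4.2.** Assume that $Y=0$ on $[0,1]$ and that $|\dot Y-\dot{\bar Y}|\le1$ outside the disturbed intervals. Assume also that, for each $i$, $|Y-\bar Y|\le(100\tau)^i/10$ in the windows of the words of length $i$. Then in each such window the following hold.

(a) For $l\ge i$, $q_l$ vanishes at $s=1$. For $l>i$, it vanishes at the end of each of the three dips and at $s=15$. For $l\ge i+2$, it vanishes throughout these dips. Moreover, $Z_{i+1}$ is constant during the first half of each of them.

(b) $Z_i=R_i(s_0)$ on $[s_0,s_1-1]$, $Z_i=R_i(s_1)$ on $[s_1,s_2-1]$, and $Z_i=\max\{R_i(s_1),R_i(s_2)\}$ on $[s_2,15]$. Also $q_i(15)\le11\gamma_{i+1}\tau^i$.

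**Proof:** We use downward induction on $i$, under the extra assumption that $q_l=0$ for all $l\ge i$ at the start of the window. This holds for the empty word. The argument will show that it passes from $\beta$ to $\beta0$ and $\beta1$.

If $i\ge1$, the first disturbed interval raises each $q_l$, $l\ge i$, to at most $(100\tau)^i/5$. On $\frac12\le s\le1$ it decreases at rate at least $\gamma_l-1$, so it vanishes at $s=1$. For $i=0$ this follows from $Y=0$ on $[0,1]$.

The function $R_i$ increases in the first half of each dip and decreases in the second. At the centres it differs from (9) by at most $\gamma_{i+1}\tau^i/1000$. Outside the three dips $|\bar Y|\le10\gamma_{i+2}\tau^{i+1}$, so there $R_i\le\gamma_it_\beta+\gamma_{i+1}\tau^i$. Since $Z_i=R_i$ at $s=1$, and $\bar Y=0$ at $s=15$, we obtain (b).

Now consider a dip at whose start $q_{i+1}\le\gamma_{i+1}\tau^i$ and $q_l=0$ for $l\ge i+2$. The latter variables remain zero, because $|\dot Y|<\gamma_{i+2}$. The function $R_{i+1}$ decreases in the first half, so $Z_{i+1}$ is constant there. It increases in the second half, and its total gain over the dip exceeds $\gamma_{i+1}\tau^i$. Hence $q_{i+1}=0$ at the end of the dip.

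This applies to the first dip. Afterwards all $q_l$ with $l>i$ stay zero until the first subwindow, since $|\dot Y|\le1$. The induction hypothesis for $\beta0$ supplies the starting conditions for the second dip, because $11\gamma_{i+2}\tau^{i+1}\le\gamma_{i+1}\tau^i$. The same reasoning applies to $\beta1$ and the third dip.

Finally, the third subwindow raises the $q_l$ with $l>i$ to at most $(100\tau)^i/5$. They vanish again before $s=15$. ∎

We now connect the memory to the clock. The input whose response is $\bar Y$ equals

$$\bar\theta=\bar Y+\omega\sum_i\sigma_i\bar q_i=\sum_i(1+i\omega)\bar Y_i+\omega\sum_i\sigma_iQ_i,\qquad Q_i:=\bar q_i-\sigma_i\sum_{l>i}\bar Y_l .$$

By Lemma 4.2, $\bar Z_i$ is constant on the subwindows that contain dips of levels $>i$. There $Q_i=\bar Z_i-\gamma_it$ is affine. So $Q_i$ can be computed by ignoring those dips.

In particular, $Q_0$ has boundedly many kinks, all in $[1,13]$, and $Q_0=1000$ for $t\ge13$. For $i\ge1$, $Q_i$ vanishes outside the intervals $1\le s\le13$ of the words of length $i-1$. Indeed, it vanishes at the end of their third dips, and dips of levels $\le i-2$ have slopes of modulus less than $\gamma_i$. On all these intervals $Q_i$ is the same piecewise linear function of $s$, with boundedly many kinks.

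Assign to level $i$ the terms $(1+i\omega)\bar Y_i+\omega\sigma_{i+1}Q_{i+1}$, where $Q_{h+1}=0$. Assign to level $0$ also $\omega(Q_0-1000)$. We obtain

$$\bar\theta(t)=1000\omega+\sum_\beta\Phi_{|\beta|}\big((t-t_\beta)/\tau^{|\beta|}\big).$$

Each $\Phi_i$ is piecewise linear, is computable in polynomial time, has its kinks in $[1,13]$, and vanishes for $s\ge13$. For $i\ge1$ it also vanishes for $s\le1$.

Give level $i$ one output timer for each kink $\ell_j$ of $\Phi_i$, and write

$$\Phi_i(s)=\tau^i\sum_j\theta_j(\ell_j-s)_+\qquad(s\ge0).$$

The $\theta_j$ are the jumps of the slope with respect to $t$. Hence $\sum|\theta_j|\le c_0100^i$ on level $i$, with an absolute constant $c_0$.

For $i\ge1$ we have $\sum\theta_j=\sum\theta_j\ell_j=0$, because $\Phi_i$ vanishes on $[0,1]$. For fixed $s\le0$, the profile $\phi_j(s)$ of an output timer is an affine function of $\ell_j$. Therefore $\Phi_i=\tau^i\sum\theta_j\phi_j$ in the whole window.

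As the input of the memory we take

$$\theta=1000\omega+\sum_{\text{output timers}}\theta_ju_j-\omega\tau^{-h-1}(u_++u_-). \tag{10}$$

Then $\theta(0)=0$. At a given time, apply Lemma 3.3 to the longest binary word whose window contains this time, and to its prefixes. This gives

$$\theta=\bar\theta+\zeta+O(\varepsilon), \tag{11}$$

where $\zeta$ is defined as follows.

1. In a disturbed interval of a word of length $i$, $\zeta$ is the contribution of the levels $>i$ to (10).
2. In the first two subwindows of a word of length $h$, $\zeta=-\omega(\phi_++\phi_-)$, in the local time of the subwindow.
3. Elsewhere $\zeta=0$.

By Lemma 3.3(b), $\zeta$ is continuous and piecewise linear. In the first case, the bounds $u_j\le U_l$ and $\omega\le\tau^{h+1}$ give

$$|\zeta|\le c_1(100\tau)^i/h \tag{12}$$

with an absolute constant $c_1$.

**Lemma 4.3.** At $t=15$, the response to $\bar\theta+\zeta$ satisfies $q_l=0$ for $l\ge1$ and

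$$q_0=1000+\omega^{h+1}\big(1+2V+O(\omega)\big).$$

**Proof:** Put $y=Y-\bar Y$ and $z_l=Z_l-\bar Z_l$. Then

$$q_l-\bar q_l=z_l+\sigma_ly,\qquad y=\zeta-\omega\sum_l\sigma_l(q_l-\bar q_l).$$

By (2), $y=\zeta+O(\omega)$. Since $|\dot q_l|\le|\dot Y|+\gamma_l$, we also have $\dot y=O(\omega)$ outside the disturbed intervals. On $[0,1]$ the input vanishes, and so does $Y$. Together with (12), this shows that Lemma 4.2 applies to $Y$ as well as to $\bar Y$.

Whenever $q_l=\bar q_l=0$ for all $l>k$, we have

$$\big(1+(k+1)\omega\big)\,y=\zeta-\omega\sum_{l\le k}\sigma_lz_l . \tag{13}$$

Put $\rho_i=\omega^{h+1-i}$. Define $\operatorname{val}(\beta)=1+2|\Sigma(\beta)|$ for words of length $h$, and for shorter words

$$\operatorname{val}(\beta)=\max\{-\operatorname{val}(\beta0),-\operatorname{val}(\beta1)\}.$$

Then $|\operatorname{val}|\le1.02$. Since $h$ is even, $\operatorname{val}(\emptyset)=1+2V$.

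In the window of a word $\beta$ of length $i$, the $z_l$ with $l<i$ are constant by Lemma 4.2(b). We claim that if they satisfy $|z_l|\le2\rho_l$, then

$$z_i(15)=\rho_i\big(\operatorname{val}(\beta)+O(\omega)\big). \tag{14}$$

We prove this by downward induction on $i$. The indices $l<i$ contribute $O(\omega^2\rho_i)$ to the right side of (13). Let $E_k$ be the value of $-\sigma_i\zeta-\omega z_{i+1}$ at $s_k$, with $z_{h+1}=0$. By Lemma 4.2(a) and (13),

$$-\sigma_iy(s_k)=\big(1+O(\omega)\big)E_k+O\big(\omega|z_i(s_k)|+\omega^2\rho_i\big).$$

By Lemma 4.2(b) and (9),

$$z_i(s_k)=-\sigma_iy(s_k)\quad(k=0,1),\qquad z_i(15)=z_i(s_2)=\max\{z_i(s_1),-\sigma_iy(s_2)\}.$$

Absorbing the terms $\omega|z_i|$, we conclude that if the $E_k$ involved are $O(\rho_i)$, then

$$z_i(s_k)=E_k+O(\omega\rho_i)\quad(k=0,1),\qquad z_i(15)=\max\{E_1,E_2\}+O(\omega\rho_i). \tag{15}$$

For $i=h$, (7) gives $E_1=\omega(1+2\Sigma(\beta))$ and $E_2=\omega(1-2\Sigma(\beta))$. This proves (14).

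Let $i<h$. Then $\zeta$ vanishes at $s=1$ and at the three centres. At $s=1$, Lemma 4.2(a) and (13) give $z_{i+1}=-\sigma_{i+1}y=O(\omega^2\rho_i)$. This value persists until $s_0$, so $z_i(s_0)=O(\omega\rho_i)$ by (15).

The induction hypothesis therefore applies to $\beta0$. The resulting value of $z_{i+1}$ persists until $s_1$, so

$$E_1=\rho_i\big(-\operatorname{val}(\beta0)+O(\omega)\big).$$

By (15), $|z_i(s_1)|\le2\rho_i$. Hence the hypothesis applies to $\beta1$, and $E_2=\rho_i(-\operatorname{val}(\beta1)+O(\omega))$. Now (15) gives (14).

At $t=15$, Lemma 4.2(a) gives $q_l=\bar q_l=0$ for $l\ge1$. By (13), $q_0-\bar q_0=z_0/(1+\omega)$. Since $\bar q_0=1000$, the lemma follows from (14) for the empty word. ∎

We can now prove the main result.

**Theorem 4.4.** Fix $m\ge3$ for the standard form, or $m\ge2$ for the bounded form. The following promise problem is PSPACE-complete. Given a solvable rational problem (1), a rational feasible point $x_0$ and a rational number $a$ such that the first coordinate of $x^*$ satisfies

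$$x_1^*\le a\qquad\text{or}\qquad x_1^*\ge a+1,$$

decide which inequality holds.

The problem remains PSPACE-hard if $x^*$ is replaced by $\lim_kT_\alpha^kx_0$, where a rational $\alpha>0$ for which this limit exists is part of the input.

**Proof:** By Lemmas 2.2 and 2.3, there are $\alpha=2^{-\mathrm{poly}(L)}$ and $k=2^{\mathrm{poly}(L)}$ with $\|T_\alpha^kx_0-x^*\|\le1/10$. Since $T_\alpha$ is nonexpansive, we may round each iterate with error $1/(10k)$. This decides the problem in polynomial space.

For hardness, take the numbers $d,d_l,B$ belonging to a quantified formula. Use the clock, with the slack variable of Theorem 3.4 in the standard form. Add a variable $Y$ of mass $\eta^2$ and cost $0$. Add variables $q_i\ge0$, $0\le i\le h$, of mass $\eta^2\omega$ and cost $\eta^2\omega\gamma_i$. The new variables start at zero.

Impose the equation (8), with $\theta$ given by (10). Shift $Y$ by a constant so large that its lower bound is not attained by the responses considered here. In the bounded form, give $Y$ and the $q_i$ upper bounds that are likewise not attained. We now have three equations in the standard form and two in the bounded form. All costs are nonnegative, and the optimal value is $0$.

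Let $\tilde x(t)$, $0\le t\le15$, consist of the clock path and the response to (10). This curve is feasible. With $\eta^2\dot Y$ as the multiplier of (8), the variables $Y$ and $q_i$ satisfy their equations of motion exactly.

Two defects remain. One is that of the slack variable, as in Theorem 3.4. The other is the action of the new multiplier on the timers occurring in (10). Each is $\eta^2$ times a function independent of $\eta$. After the masses are removed, Lemma 2.2(b) gives

$$\|x(15)-\tilde x(15)\|\le M_1\eta^2,$$

where $\log M_1$ is polynomial in $h$, $\log B$ and $\log(1/\varepsilon)$.

Let $\hat x$ consist of the final state of the clock and the final state of the response to $\bar\theta+\zeta$. Both inputs equal $1000\omega$ at $t=15$, so $\hat x$ is feasible. By Lemma 4.3 it has cost $0$ and is a solution. By (11), $\|\tilde x(15)-\hat x\|=O(\eta\varepsilon)$. Applying Lemma 2.2(b) again, we obtain

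$$\|x^*-\hat x\|\le M_1\eta^2+O(\eta\varepsilon). \tag{16}$$

We now choose the parameters, each of polynomial length. First let $\omega$ be a power of $1/4$ so small that the term $O(\omega)$ in Lemma 4.3 has modulus at most $1/(4B)$. Take $\eta\sqrt\omega\,q_0$ as the first coordinate, and put $\delta=\eta\,\omega^{h+3/2}/B$. The ranges of $\hat x_1$ for true and for false formulas are then separated by an explicit interval of length $3\delta/2$.

Next choose $\varepsilon$, and then $\eta$, so that the right side of (16) is at most $\delta/4$. The two ranges of $x_1^*$ are separated by an interval of length $\delta$.

Multiplying $b$, $x_0$ and the upper bounds by $3/\delta$ multiplies $x^*$ by the same factor and produces a gap of $3$. By Theorem 2.4, a gap of $1$ remains for $x^\alpha$ with a suitable $\alpha$ of polynomial length. Larger values of $m$ are reached by adding variables that are fixed by equations of their own. ∎

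One more equation allows us to drop the cost term altogether.

**Corollary 4.5.** For consistent rational systems $Ax=b$, $x\ge0$ with four equations and a given rational starting point, it is PSPACE-hard to compute the limit of the iteration $P_K\circ P_4\circ P_3\circ P_2\circ P_1$ within distance $1/3$.

**Proof:** Take the standard form problem with gap $3$ constructed above. It has $c\ge0$ and optimal value $0$. Add a variable $x_{n+1}\ge0$, starting at $0$, and put the equation $\alpha\langle c,x\rangle+x_{n+1}=0$ first in the sweep.

In the $k$-th sweep, the first projection subtracts $(\alpha_kc,\alpha_k/\alpha)$ for some $\alpha_k\ge0$. The last projection restores $x_{n+1}=0$. So the $x$-parts of the points obtained after the first projections obey the recursion of Lemma 2.3.

The squared step lengths of all projections add up to at most $\|x_0-x^*\|^2$. Hence $\sum\alpha_k^2\le\alpha^2\|x_0-x^*\|^2$. Cyclic projections in finite dimension converge to a point of the intersection [2], whose $x$-part here is a solution of (1). By Lemma 2.3 this solution is within $2^{\mathrm{poly}(L)}\alpha$ of a point of the path. By Lemma 2.2(b) it is equally close to $x^*$. It remains to choose $\alpha$ small. ∎

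**Remark.** The path depends only on $S$, $c$ and $x_0$. We may therefore orthogonalize the rows of $A$, which turns the sweep over the equations into the exact projection onto $\{Ax=b\}$. Theorems 3.4 and 4.4 thus hold for this variant too.

In the hard instances the solution set is only a line segment. Nevertheless, unless $\mathrm P=\mathrm{PSPACE}$, the selected point has no two-stage description by a secondary problem that can be set up and solved in polynomial time.

For the standard form we have obtained the following picture:

1. With one restriction, the path has polynomially many segments and its end point is computable in polynomial time.
2. With two restrictions, the path can have exponentially many segments.
3. With three restrictions, predicting its end point is PSPACE-complete.

We have not determined the complexity of the end point for two restrictions in the standard form, or for one restriction in the bounded form. The reduction uses coefficients of exponentially different sizes. It does not show hardness when the allowed error is a fixed fraction of $\|x_0-x^*\|$.
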